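# A Short Proof of Mukouchi's Characterization of Inductive Inference with Bounded Mind Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukouchi proved that an indexed family of recursive languages with decidable equivalence is inferable from positive data with at most $n$ mind changes if and only if its $n$-bounded finite tell-tales are recurrently constructible. In this paper, we give a shorter proof of this theorem. Our inference machine performs at most $n+1$ successive searches, none of which looks at an earlier guess, and it never compares two languages. Each direction of the theorem then takes one short argument. The corresponding theorem for complete data, also under decidable equivalence, follows as a special case.

## 1. Introduction

In Gold's identification in the limit [5], a machine reads examples of an unknown language and may revise its guess finitely often. Angluin [1] characterized the indexed families that can be identified from positive data by means of finite tell-tales. Mukouchi [10] introduced $n$-bounded finite tell-tales to treat machines that may revise their guess at most $n$ times. His main theorem states that, for an indexed family with decidable equivalence, such a machine exists exactly when these tell-tales are recurrently constructible.

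In this paper, we simplify the proof of that theorem. The main change is in the inference machine. Mukouchi's machine stores its previous guess and the tell-tale that supported it. It admits a new candidate only after checking that the candidate contains the stored tell-tale and is not equivalent to the previous guess. We show that the stored guess, the stored tell-tale and both tests can be dropped. It is enough, for $m=n,n-1,\ldots,0$ in turn, to wait until *some* $m$-bounded tell-tale appears in the data and to guess its index. This machine may repeat itself, or even abandon a correct guess. That does no harm, because a wrong guess always forces the next search to succeed. In the converse direction we keep Mukouchi's idea of searching through the computations of a given machine, and verify all levels at once from one standard extension property.

Lange and Zeugmann [7, 8] later characterized learning with bounded mind changes for arbitrary indexed families, by a different condition on recursively generable finite sets. Apsitis [2] related mind change bounds to derived sets, and Luo and Schulte [9] characterized them by accumulation order for learners that need not be effective. Counting down is itself a familiar device. It occurs in Mukouchi's machine and in the mind change counters of Freivalds and Smith [4]. Letting the lowest successful level decide is the usual mechanism of difference hierarchies; for their connection with learning, see de Brecht [3] and Higuchi and Kihara [6]. Our contribution is the observation that, for Mukouchi's tell-tales, the countdown alone suffices. The only earlier proof of his theorem that we know is the original one, and our comparisons are with it.

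In Section 2, we fix the terminology. In Section 3, we prove the theorem, using none of the results cited above. In Section 4, we deduce its counterpart for complete data.

## 2. Preliminaries

We work in the setting of [10]. Fix a recursively enumerable set $U$. A *language* is a nonempty subset of $U$.

**Definition 2.1.** A class $\Gamma=L_1,L_2,\ldots$ is an *indexed family* if "$w\in L_i$" is decidable uniformly in $i$ and $w\in U$. It has *decidable equivalence* if "$L_i=L_j$" is decidable uniformly in $i$ and $j$.

Throughout, $\Gamma$ is an indexed family and $n\ge 0$ is an integer.

**Definition 2.2.** A *positive presentation* of $L$ is an infinite sequence whose set of entries is $L$. A *complete presentation* of $L$ is an infinite sequence whose set of entries is
$$\widehat L=(L\times\{1\})\cup((U-L)\times\{0\}).$$

**Definition 2.3.** An $IM_n$ is an algorithm that can request data one at a time and outputs at most $n+1$ indices, called *guesses*. The class $\Gamma$ is *$EX\text{-}TXT_n$ identifiable* if there is an $IM_n$ that, for every $j$ and every positive presentation of $L_j$, makes at least one guess, and whose last guess is an index of $L_j$. With complete presentations in place of positive ones, we obtain *$EX\text{-}INF_n$ identifiability*.

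A *run* of a machine is a finite initial segment of one of its computations, including the data read and the guesses made in that segment. The runs of a given machine can be listed effectively.

An algorithm *computes* a finite set if it lists the elements of the set and then halts.

## 3. Bounded Mind Changes from Positive Data

We first recall the condition in the theorem.

**Definition 3.1** (Mukouchi [10]). A finite set $S\subseteq L_i$ is an *$m$-bounded finite tell-tale* ($FT_m$) of $L_i$ if, whenever $S\subseteq L_j\neq L_i$, we have $m>0$ and $L_j$ has an $FT_{m-1}$.

Recurrent constructibility asks for an algorithm that computes an $FT_n$ of each $L_i$, then an $FT_{n-1}$ of each different language containing that tell-tale, and so on. Written out, the definition is as follows.

**Definition 3.2** (Mukouchi [10]). An $FT_n$ of $\Gamma$ is *recurrently constructible* if there is a partial computable function $F(m,i)$, where $0\le m\le n$, whose values are finite sets and which satisfies the following for all $m,i,j$:

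(a) $F(n,i)$ is defined.

(b) If $F(m,i)$ is defined, then $F(m,i)\subseteq L_i$.

(c) If $F(m,i)$ is defined and $F(m,i)\subseteq L_j\ne L_i$, then $m>0$ and $F(m-1,j)$ is defined.

By induction on $m$, conditions (b) and (c) make every value $F(m,i)$ an $FT_m$ of $L_i$.

Note that it would make no difference to let the algorithm behave arbitrarily on pairs that the recursion never calls for. The pairs called for are the pairs $(n,i)$ and those reached from them by the steps $(m,i)\to(m-1,j)$ in (c). They form a recursively enumerable set, since $F(m,i)\subseteq L_j$ is decidable and $L_j\ne L_i$ is witnessed by an element of $U$. Restricting the algorithm to this set gives (a)–(c).

**Lemma 3.1.** *If an $FT_n$ of $\Gamma$ is recurrently constructible, then $\Gamma$ is $EX\text{-}TXT_n$ identifiable.*

**Proof:** Take $F$ as in Definition 3.2, and consider the following $IM_n$.

> **for** $m:=n$ **downto** $0$ **do**
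>
> search for an $i$ such that $F(m,i)$ is defined and all its elements have been read, and output $i$.

Each search is dovetailed: its $t$-th round reads one more datum and simulates $t$ steps of each of $F(m,1),\ldots,F(m,t)$.

Feed the machine a positive presentation of $L_j$. By (b), the search at level $m$, once begun, succeeds whenever $F(m,j)$ is defined. So by (a) the machine makes a guess. Let $i$ be its last guess, made at level $m$. Then $F(m,i)\subseteq L_j$. If $L_i\ne L_j$, then (c) says that $m>0$ and that $F(m-1,j)$ is defined, so the next search yields another guess. Hence $L_i=L_j$. ∎

**Lemma 3.2.** *If $\Gamma$ has decidable equivalence and is $EX\text{-}TXT_n$ identifiable, then an $FT_n$ of $\Gamma$ is recurrently constructible.*

**Proof:** Fix an $IM_n$ that identifies $\Gamma$. Call one of its runs a *$j$-run* if its data lie in $L_j$ and it has a last guess, which is an index of $L_j$. This property is decidable by hypothesis. Moreover,

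$$\text{every run whose data lie in } L_j \text{ extends to a } j\text{-run.}\tag{$*$}$$

Indeed, those data followed by a positive presentation of $L_j$ again form a positive presentation of $L_j$, and we can continue the run on it until the final guess has been made.

Let $F(m,i)$ be the set of data of the first listed $i$-run with more than $n-m$ guesses, if there is one. Then $F$ is partial computable and satisfies (b). Applying $(*)$ to the empty run gives (a). For (c), suppose $F(m,i)\subseteq L_j\ne L_i$. By $(*)$, the run defining $F(m,i)$ extends to a $j$-run. The extension has a different last guess, so it has more than $n-m+1$ guesses. Since at most $n+1$ guesses are possible, $m>0$, and the extension shows that $F(m-1,j)$ is defined. ∎

The two lemmas together give the main theorem of [10].

**Theorem 3.3** (Mukouchi [10, Theorem 3.5]). *Let $\Gamma$ be an indexed family with decidable equivalence, and let $n\ge0$. Then $\Gamma$ is $EX\text{-}TXT_n$ identifiable if and only if an $FT_n$ of $\Gamma$ is recurrently constructible.*

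Decidable equivalence was used only to recognize $j$-runs. The following example, which is not part of the proof, shows that it cannot be omitted from Lemma 3.2.

**Example 3.1.** Let $U$ consist of $0$ and all pairs of natural numbers. Put $L_1=\{0\}$ and, for $e\ge1$,
$$L_{e+1}=\{0\}\cup\{(e,t)\mid \text{the $e$-th Turing machine halts on empty input in exactly $t$ steps}\}.$$
This indexed family is $EX\text{-}TXT_1$ identifiable: guess $1$, and on reading a pair $(e,t)$, guess $e+1$ and stop.

Suppose that $F$ satisfies (a)–(c) with $n=1$. Since $L_1$ is properly contained in another member of the family, $F(0,1)$ is undefined by (b) and (c). If the $e$-th machine halts, then $L_{e+1}\neq L_1$, so (c) gives $F(1,e+1)\not\subseteq L_1$. If it does not halt, then (b) gives $F(1,e+1)\subseteq L_1$. By (a), this decides the halting problem, which is impossible.

## 4. Bounded Mind Changes from Complete Data

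For complete data, Mukouchi uses pairs of finite sets as tell-tales.

**Definition 4.1** (Mukouchi [10]). A language $L$ is *consistent* with a pair $\langle T,E\rangle$ of finite subsets of $U$ if $T\subseteq L$ and $E\cap L=\emptyset$. A *pair of $m$-bounded finite tell-tales* ($PFT_m$) and *recurrent constructibility of a $PFT_n$* are defined as in Definitions 3.1 and 3.2, with pairs in place of finite sets and consistency in place of inclusion.

The usual coding of a language by its characteristic function reduces this case to the previous one.

**Theorem 4.1** (Mukouchi [10, Theorem 4.1]). *Let $\Gamma$ be an indexed family with decidable equivalence, and let $n\ge0$. Then $\Gamma$ is $EX\text{-}INF_n$ identifiable if and only if a $PFT_n$ of $\Gamma$ is recurrently constructible.*

**Proof:** The class $\widehat\Gamma=\widehat L_1,\widehat L_2,\ldots$ is an indexed family over $U\times\{0,1\}$, and $\widehat L_i=\widehat L_j$ exactly when $L_i=L_j$. The complete presentations of $L_i$ are the positive presentations of $\widehat L_i$. The map
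$$\langle T,E\rangle\mapsto (T\times\{1\})\cup(E\times\{0\})$$
is an effective bijection from pairs of finite subsets of $U$ to finite subsets of $U\times\{0,1\}$. It turns consistency with $L_i$ into inclusion in $\widehat L_i$. The assertion is therefore Theorem 3.3 for $\widehat\Gamma$. ∎

## 5. Concluding Remarks

We have proved Mukouchi's characterization, for indexed families with decidable equivalence, from two facts about wrong guesses. A wrong guess of an identifying machine is followed by another guess, and this supplies a tell-tale one level lower. Conversely, a tell-tale one level lower makes the next search succeed, so a wrong guess of the countdown machine is never its last. The second fact needs no comparison between guesses, and so the sufficiency direction holds for every indexed family.
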